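# Understanding how sources of randomness share the variance of a Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We start from the work of Adlam, Gupta, Mariet and Smith [1], who proved a law of total variance for Bregman divergences and proposed it as a tool for dividing a model's variance among its sources of randomness. We determine, in every finite dimension and on every open convex domain, the losses for which the contributions of independent sources account for the total. Specifically, (a) the ANOVA terms are always nonnegative only for quadratic losses; (b) for any loss, either an Efron–Stein inequality holds with a constant polynomial in the number of sources, or the explained variances can approximate *any* monotone set function, and cross-entropy predictions fall in the second case; (c) the constant is independent of the number of sources exactly when the two-point variance is comparable to a squared metric and rare events cost at most their entropy. Result (c) characterizes the Φ-entropies that tensorize up to a constant.

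## 1 Introduction

A learning algorithm draws on independent sources of randomness $Z_1,\dots,Z_k$, such as the training points, the initialization and the order of the minibatches. Its prediction at a test input is therefore random. Under a Bregman loss, its expected error is the sum of a noise term, a bias, and a variance $V$ [23]. To reduce $V$, we need to know where it comes from.

Let $T_j$ be the expected variance of the prediction when $Z_j$ is redrawn and all other sources are held fixed. By [1], $T_j$ is also the loss saved by an infinite dual ensemble over $Z_j$. For the squared error, the Efron–Stein inequality [14] gives

$$V\le C\sum_{j=1}^k T_j \tag{1}$$

with $C=1$. Thus, if the separate ensembles gain little in total, there is little to gain.

For other losses this inference can fail. Take the binary cross-entropy, two independent fair signs $Z_1,Z_2$, and the logit $R(Z_1+Z_2)$. Then

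$$V=\tfrac12\ln\cosh R,\qquad T_1=T_2=\tfrac12\ln\big(1+\tanh^2(R/2)\big)\le\tfrac12\ln 2 .$$

The variance is unbounded in $R$, yet neither source appears responsible for it.

In this work, we determine for which Bregman divergences (1) holds, when $C$ can be taken independent of $k$, and what remains true when (1) fails. The answers depend only on the variances of random variables that take two values.

### 1.1 Related work

Pfau [23] extended the bias-variance decomposition to Bregman divergences, and Heskes [15] proved a converse. Adlam et al. [1] established the law of total variance for both variance terms. They suggested combining it with the symmetric decomposition of Adlam and Pennington [2], which is Hoeffding's ANOVA [16] for the squared error. The law has since been used to separate data uncertainty from procedural uncertainty [3], and Hu and Wang [17] showed that it characterizes Jensen gaps.

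In probability, Bregman variances are called Φ-entropies, and (1) with $C=1$ is called tensorization. For a smooth scalar generator $G$, tensorization holds exactly when $1/G''$ is concave, that is, when the divergence is jointly convex [22, 10, 7]. Matrix versions appear in [11, 12]. Work on *approximate* tensorization, such as [9], fixes the entropy and allows dependent sources. We keep the sources independent and allow any generator. We know of no published characterization in this setting. A squaring condition resembling our (H1) arises in a different problem about $f$-divergences [20].

Our proofs borrow several ideas: additive secret sharing [4], Hellinger processes [18], the capacity argument of information theory [19], and average-distortion embeddings into the line [24]. The geometry of convex functions whose divergence is nearly symmetric is studied in [21]. We cannot assume such symmetry, since it excludes the entropy.

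### 1.2 Contributions

Our results apply to both the label variance and the prediction variance.

- The ANOVA terms of three sources are always nonnegative only for squared Mahalanobis losses (Prop. 3.1).
- Every loss either satisfies (1) with $C$ polynomial in $k$, or satisfies no linear inequality beyond the law of total variance (Thm. 4.1). Cross-entropy predictions are of the second kind (Cor. 4.2).
- Two explicit conditions are necessary and sufficient for (1) with $C$ independent of $k$. They also give the corresponding inequality for overlapping groups of sources (Thm. 5.1).

## 2 Background on Bregman variances

Throughout, $\Omega\subseteq\mathbb R^d$ is open and convex, and $G:\Omega\to\mathbb R$ is strictly convex and differentiable. Its divergence is
$$D[y\,\|\,x]=G(y)-G(x)-\langle\nabla G(x),y-x\rangle.$$
We write $\log$ for the base-2 logarithm, $\log_+=\max(\log,0)$, $\ln_+=\max(\ln,0)$, and $\operatorname{Var}$ for the ordinary variance.

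### 2.1 Primal and dual variances

The variance of an $\Omega$-valued random variable $W$ is

$$\mathbb V W=\mathbb E D[W\,\|\,\mathbb EW]=\mathbb EG(W)-G(\mathbb EW).$$

This covers both variance terms of [1] for a loss with generator $F$. For the label variance, take $G=F$ and let $W$ be the label. For the prediction variance, take $G=F^*$ and $W=\nabla F(X)$, where $X$ is the prediction. In that case $\Omega$ is the range of $\nabla F$, assumed convex so that dual means exist. On the simplex we use affine coordinates.

### 2.2 Sources of randomness

**Definition 2.1.** A *model* is a measurable function $f$ of independent sources $Z_1,\dots,Z_k$, with values in a compact subset of $\Omega$. For $S,B\subseteq[k]$, let $\mathbb E_B$ average over the sources in $B$, and put

$$V=\mathbb Vf,\qquad V_S=\mathbb V\,\mathbb E[f\mid Z_S],\qquad T_B=\mathbb ED[f\,\|\,\mathbb E_Bf].$$

We write $C_k\in[1,\infty]$ for the least constant in (1) over all models with $k$ sources.

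The law of total variance gives $T_B=V-V_{[k]\setminus B}$. It also shows that $V_S$ is nondecreasing in $S$, from $V_\emptyset=0$ to $V_{[k]}=V$.

### 2.3 Two-point variances

A variable equal to $y$ with probability $\varepsilon$, and to $x$ otherwise, has variance

$$J_\varepsilon(x,y)=(1-\varepsilon)G(x)+\varepsilon G(y)-G\big((1-\varepsilon)x+\varepsilon y\big).$$

The symmetric case $J=J_{1/2}$ is the Jensen difference of [8].

**Definition 2.2.** For $t\ge0$, let $\Lambda_{xy}(t)=2^tJ_{2^{-t}}(x,y)$.

This is the variance, per unit of probability, caused by an event carrying $t$ bits of surprise. By convexity it is nondecreasing in $t$, with $\Lambda_{xy}(0)=0$, $\Lambda_{xy}(1)=2J(x,y)$, and limit $D[y\,\|\,x]$.

## 3 Exact decompositions

The symmetric decomposition of [2] writes $V=\sum_SI_S$, where $I_S=\sum_{A\subseteq S}(-1)^{|S\setminus A|}V_A$. This identity holds for every loss. To read the $I_S$ as shares of the variance, however, we need them to be nonnegative.

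**Proposition 3.1.** *The terms $I_S$ are nonnegative for all models with three sources if and only if $G$ is a quadratic polynomial.*

Beyond the squared error, we must therefore look for inequalities.

## 4 A fixed number of sources

### 4.1 General statement

Consider the following condition, for a constant $K\ge1$.

**(H1) Doubling.** $\Lambda_{xy}(2t)\le K\Lambda_{xy}(t)$ for all $x,y\in\Omega$ and $t\ge1$.

**Theorem 4.1 (All or nothing).**

*(a) If (H1) holds, then $C_2$ is bounded in terms of $K$ and $d$ only, and $C_k\le C_2^{\lceil\log k\rceil}$.*

*(b) Suppose (H1) fails for every $K$. Let $k\ge1$, and let $v$ be any nondecreasing set function on $[k]$ with $v(\emptyset)=0$ and $v([k])=1$. For every $\eta>0$, there is a model taking only two values such that*
$$|V_S/V-v(S)|\le\eta\qquad\text{for all }S\subseteq[k].$$

In case (b), a linear inequality $\sum_Sc_SV_S\ge0$ holds for all models only if it follows from monotonicity. In particular $C_2=\infty$. Conversely, a single further valid linear inequality, for any number of sources, implies (1) with a polynomial constant for every number of sources.

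### 4.2 Classification losses

Recall that $F$ is *Legendre* if it is strictly convex and differentiable in the interior of its domain and its gradient diverges at the boundary. The negative entropy on the simplex is an example.

**Corollary 4.2.** *If $F$ is Legendre with bounded domain, its prediction variance falls under Thm. 4.1(b). This includes the cross-entropy with any number of classes.*

For these losses, the law of total variance of [1] is the only linear constraint on how sources share the variance. For instance, each of ten independent sources can explain 99% of it.

## 5 Arbitrarily many sources

### 5.1 General statement

When each training point is a source, we need a constant that does not grow with $k$. This requires two conditions.

**(H2) Entropy bound.** $\Lambda_{xy}(t)\le Kt\,J(x,y)$ for all $x,y\in\Omega$ and $t\ge1$.

**(H3) Metric bound.** $\sqrt{J(x_0,x_m)}\le K\sum_{i=1}^m\sqrt{J(x_{i-1},x_i)}$ for all $m$ and all $x_0,\dots,x_m\in\Omega$.

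Condition (H2) says that $J_\varepsilon\le K\varepsilon\log(1/\varepsilon)J$ for $\varepsilon\le\frac12$. Condition (H3) says that $\sqrt J$ is comparable to a metric.

**Theorem 5.1.** *The following are equivalent.*

*(i) $\sup_kC_k<\infty$.*

*(ii) Inequality (1) holds, with one constant, for all models whose sources are fair bits.*

*(iii) Conditions (H2) and (H3) hold for some $K$.*

*(iv) There is a constant $C$ such that, for every model and all weights $\alpha_B\ge0$ with $\sum_{B\ni j}\alpha_B\ge1$ for each $j$,*
$$V\le C\sum_{B\subseteq[k]}\alpha_BT_B. \tag{2}$$

*Moreover, $K$ is bounded in terms of the constant in (ii), and $C$ is bounded in terms of $K$ and $d$.*

For the entropy, (2) with $C=1$ is a form of Shearer's inequality [13]. Condition (H2) shows that the entropy is extremal: no loss that charges rare events at a higher order can satisfy (i).

### 5.2 A pointwise form of Shearer's inequality

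If $D$ is comparable to a squared Hilbert distance after a change of variables, (2) follows from the classical ANOVA. That argument is unavailable in general. Near the boundary of $\Omega$ the ratio $D/J$ can be unbounded, at a rate that depends on the direction. Also, for $d\ge2$ the metric in (H3) comes with no Hilbert embedding.

We instead study the squared distance $h$ from $f$ to a suitable point. We bound $V$ by an entropy of $h$ in which each outcome has its own weight. Since the weights may be irregular, we need a form of Shearer's inequality that holds outcome by outcome.

**Lemma 5.2.** *Let $h\ge0$ be a function of finitely valued independent sources, with $\mathbb Eh>0$. There are nonnegative random variables $\chi_1,\dots,\chi_k$, $R$, and $R_B$ for $B\subseteq[k]$, such that on $\{h>0\}$*

$$\ln\frac h{\mathbb Eh}\le9\sum_{j=1}^k\chi_j+R,\qquad \sum_{j\in B}\chi_j\le2\ln_+\frac h{2\,\mathbb E_Bh}+6R_B .$$

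*The errors satisfy $\mathbb E[hR]\le\mathbb Eh$ and $\mathbb E[hR_B]\le\frac12\mathbb E\big(\sqrt h-\sqrt{\mathbb E_Bh}\big)^2$.*

### 5.3 Examples

Call a variance *bounded* if it satisfies Thm. 5.1, and *unconstrained* if it falls under Thm. 4.1(b). Below, the $\beta$-divergence has $F''(x)=x^{\beta-2}$ on $(0,\infty)$.

| Loss | Label variance | Prediction variance |
|---|---|---|
| Squared Mahalanobis | bounded | bounded |
| $\beta$-divergence, $\beta>1$ | bounded | bounded |
| Kullback–Leibler | bounded | unconstrained |
| $\beta$-divergence, $\beta<1$ (including Itakura–Saito) | unconstrained | unconstrained |

The intermediate case also occurs. For $G''(x)=\ln(1/x)/x$ on $(0,\frac12)$, every $C_k$ is finite but $C_k\ge ck$ for some $c>0$.

Keeping probabilities away from zero restores (2) for the cross-entropy, at a logarithmic price.

**Proposition 5.3.** *If all predicted probabilities are at least $\delta$, the cross-entropy prediction variance satisfies (2) with $C=4+2\ln(1/\delta)$, for any number of classes. For two classes, any constant valid in (1) for all $k$ is at least $\frac1{140}\ln\frac1{4\delta}$.*

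## 6 Conclusion

The law of total variance holds for every Bregman divergence, but its consequences depend on the loss. The losses fall into three classes. In the first, the contributions of the sources control the variance up to a fixed constant. In the second, the constant is unbounded but at most polynomial in the number of sources. In the third, which contains cross-entropy predictions, monotonicity is the only constraint. Two-point variances determine the class.

We have not optimized the constants in Thms. 4.1(a) and 5.1, and we do not know whether their dependence on $d$ is necessary.

## A Proofs

### A.1 Preliminaries

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $K$ and $d$. Adding an affine function to $G$ changes no variance, so we may replace $G$ by $D[\,\cdot\,\|\,m]\ge0$ for any $m\in\Omega$.

When proving (1) or (2), we may assume that the sources are finitely valued. To see this, condition $f$ on increasing finite σ-fields, one for each source, whose limits make $f$ measurable. Each $V_S$ converges by bounded martingale convergence. We may also assume that $f$ is not constant.

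The map $\varepsilon\mapsto J_\varepsilon(x,y)$ is concave and vanishes at $0$ and $1$. Together with the monotonicity of $\Lambda_{xy}$, this gives

$$J_\varepsilon\le2J_{\varepsilon'}\ \ (\varepsilon\le\varepsilon'\le\tfrac12),\qquad J_\varepsilon(x,y)\le2J(x,y)\le D[y\,\|\,x]\ \ (0\le\varepsilon\le1). \tag{3}$$

If $x',y'$ lie at fractions $a,b$ of the way from $x$ to $y$, then $J(x',y')=J_{(a+b)/2}-\frac12(J_a+J_b)$. Hence

$$J(x',y')\le2J(x,y),\qquad J\big(x,x+\varepsilon(y-x)\big)\le J_{\varepsilon/2}(x,y). \tag{4}$$

Given $x$, write $y_s=x+2^{-s}(y-x)$. Expanding the definitions gives

$$\Lambda_{xy}(s+t)=\Lambda_{xy}(s)+2^s\Lambda_{xy_s}(t),\qquad \Lambda_{xy}(s+1)-\Lambda_{xy}(s)=2^{s+1}J(x,y_s). \tag{5}$$

Finally, let $u=\sum_Su_S$ be the Hoeffding decomposition of a real function of the sources. Then $\mathbb E(u-\mathbb E_Bu)^2=\sum_{S\cap B\ne\emptyset}\mathbb Eu_S^2$. For weights as in (2), it follows that

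$$\operatorname{Var}u\le\sum_B\alpha_B\,\mathbb E(u-\mathbb E_Bu)^2. \tag{6}$$

### A.2 Exact decompositions

**Proof of Proposition 3.1.** For quadratic $G$, the $I_S$ with $S\ne\emptyset$ are squared norms of Hoeffding components.

Conversely, take fair signs, a small vector $u$, and $f=x+(Z_1Z_2+Z_2Z_3+Z_1Z_3)u$. Then

$$0\le I_{\{1,2,3\}}=\tfrac14G(x+3u)-\tfrac32G(x+u)+2G(x)-\tfrac34G(x-u).$$

This inequality passes to mollifications of $G$. For a smooth $G$, the right side is $\nabla^3G(x)[u,u,u]+O(|u|^4)$. Using both $u$ and $-u$ shows that the third derivative vanishes. So $G$ is a locally uniform limit of quadratic polynomials, and is itself quadratic. ∎

### A.3 A fixed number of sources

**Proof of Theorem 4.1(b).** Let $n=2^k$ and $\zeta=\eta/(2n)$. Choose $x\ne y$ and $s\ge1$ with $\Lambda_{xy}(2s)>\zeta^{-n}\Lambda_{xy}(s)$, and drop $x,y$ from the notation. Since $(n/(n-1))^n\ge2$, one of the numbers $t=s(n/(n-1))^i$, $1\le i\le n$, satisfies

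$$t-t/n\ge1,\qquad\Lambda(t-t/n)\le\zeta\Lambda(t).$$

Put $p=2^{-t}$ and $\theta=p^{1/n}$. The last display says that $p/\theta\le\frac12$ and $\theta J_{p/\theta}\le\zeta J_p$. Since $J_p\le2J_{p/\theta}$ by (3), we also have $\theta\le2\zeta$.

*Construction.* Let $\pi_S$ be the least $\varepsilon\in[0,p]$ with $J_\varepsilon=(1-v(S))J_p$. It is nonincreasing in $S$. List its distinct values as $0=c_0<\dots<c_L$, so that $L\le n$. Define $p_l\in(0,p]$ by $\prod_{i=1}^l(1-p_i)=1-c_l$. For $1\le l\le L$, the family $\mathcal U_l=\{S:\pi_S<c_l\}$ is closed under supersets, contains $[k]$, and omits $\emptyset$.

For each $l$, each $A\in\mathcal U_l$ and each $j\in A$, let $U_{j,l,A}$ be uniform on $[0,1)$, all independently. The source $Z_j$ consists of the variables with first index $j$. Say that test $(l,A)$ passes if

$$\Big(\sum_{j\in A}U_{j,l,A}\Big)\bmod1\ <\ p_l^{1/|\mathcal U_l|}.$$

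Each test passes with probability at most $\theta$. It is determined by $Z_S$ if $A\subseteq S$, and independent of $Z_S$ otherwise. The tests are conditionally independent given $Z_S$.

Let $E_l$ be the event that all tests $(l,A)$ pass, so that $\mathbb P(E_l)=p_l$. Set $f=y$ on $E=\bigcup_lE_l$ and $f=x$ elsewhere. Then $V=J_{c_L}=J_p$.

*Analysis.* Fix $S$ and let $W_l=\mathbb P(E_l\mid Z_S)$. If $S\notin\mathcal U_l$, then $Z_S$ determines no test of $E_l$, and $W_l=p_l$. If $S\in\mathcal U_l$, it determines at least one. In that case $W_l$ equals $p_l/\theta'$ with some probability $\theta'\le\theta$, and vanishes otherwise. By concavity and (3),

$$\mathbb EJ_{W_l}=\theta'J_{p_l/\theta'}\le\theta J_{p_l/\theta}\le2\theta J_{p/\theta}\le2\zeta J_p\qquad(S\in\mathcal U_l).$$

Now $V-V_S=\mathbb EJ_W$, where

$$W=\mathbb P(E\mid Z_S)=1-(1-\pi_S)\prod_{l:\,S\in\mathcal U_l}(1-W_l).$$

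We have $W=\pi_S$ with probability at least $1-n\theta$. Also, if $c=1-(1-a)(1-b)>0$, concavity gives $J_a+J_b\ge\frac{a+b}cJ_c\ge J_c$. Therefore

$$(1-2n\zeta)J_{\pi_S}\le V-V_S\le J_{\pi_S}+2n\zeta J_p.$$

Dividing by $V=J_p$ proves the claim. ∎

The next three lemmas assume (H1). Iterating it gives, with $\gamma=\log K$,

$$\Lambda_{xy}(t)\le K(t/s)^\gamma\Lambda_{xy}(s)\qquad(1\le s\le t). \tag{7}$$

Taking $s=1$ and using (3) and (4), we find $A=A(K)\ge1$ such that, for all $\varepsilon\in[0,1]$,

$$J_\varepsilon(x,y)\le A\varepsilon^{3/4}J(x,y),\qquad J\big(x,x+\varepsilon(y-x)\big)\le A\varepsilon^{3/4}J(x,y). \tag{8}$$

**Lemma A.1.** *For all $x,y,z\in\Omega$, $J(x,z)\lesssim J(x,y)+J(y,z)$.*

*Proof.* Let $H(a,b)$ be the variance of the law with masses $a$, $b$, $1-a-b$ at $x$, $z$, $y$. This function is concave and nonnegative on a triangle, and vanishes at the vertices. On the edges $a=0$ and $b=0$, it is at most $\delta=2\max(J(x,y),J(y,z))$. Let $M=\max H\ge J(x,z)$.

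For a point $p$ of the triangle and a vertex $q$, applying (8) to the means of the two corresponding laws gives

$$H\big((1-\varepsilon)p+\varepsilon q\big)\le H(p)+A\varepsilon^{3/4}H\big(\tfrac{p+q}2\big).$$

With $q=(1,0)$ and $p$ on the edge $a=0$, this yields $H(a,b)\le\delta+Aa^{3/4}M$ everywhere.

Now let $(a,b)$ be a maximizer and $s\le\frac12$. Take $q=(0,1)$, $p=(sa/(1-sb),0)$ and $\varepsilon=sb$. The first coordinate of $(p+q)/2$ is at most $s$, so

$$sM\le H(sa,sb)\le\delta+As^{3/4}\big(\delta+As^{3/4}M\big).$$

For $s=(2A^2)^{-2}$ we obtain $M\le2(1+A)\delta/s$. ∎

**Lemma A.2.** *Let $S\subset\Omega$ be finite, with $J(x,y)\le\sigma$ for all $y\in S$. There is $m\in\Omega$ such that $D[y\,\|\,m]\lesssim\sigma$ for all $y$ in the convex hull of $S$.*

*Proof.* For a law $P$ with mean $m_P$,

$$\mathbb V\big((1-\varepsilon)P+\varepsilon\delta_y\big)=(1-\varepsilon)\mathbb V(P)+J_\varepsilon(m_P,y). \tag{9}$$

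Add atoms one at a time, using (3), (4), (9) and Lemma A.1. This shows that any law on at most $d+2$ points of $S$ has $J(x,m_P)\lesssim\sigma$ and $\mathbb V(P)\lesssim\sigma$.

Let $P$ maximize the variance among laws on $S$. By Carathéodory's theorem for the points $(y,G(y))$, we may assume that it has at most $d+2$ atoms. Maximality and (9) give $J_\varepsilon(m_P,y)/\varepsilon\le\mathbb V(P)$ for $y\in S$. Letting $\varepsilon\to0$ gives $D[y\,\|\,m_P]\lesssim\sigma$. Convexity in $y$ extends this to the hull. ∎

Let $\ell(q)=\log q$ for $q\ge2$, and $\ell(q)=0$ otherwise.

**Lemma A.3.** *Let $X$ be finitely valued and $x\in\Omega$. Let $h$ satisfy $K^{-2}J(x,X)\le h\le J(x,X)$ and $\mathbb Eh>0$. Put $q=h/\mathbb Eh$. Then*

$$\mathbb VX\lesssim\mathbb E\Lambda_{xX}(1+\log_+q), \tag{10}$$

$$\mathbb E\Lambda_{xX}(\ell(q))\lesssim\mathbb VX+\mathbb E[h\,\mathbf 1_{q\ge2}]. \tag{11}$$

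*Proof of (10).* Let $\sigma=\mathbb Eh$. For each value $y$ of $X$, let $n=n(y)\ge0$ be the least integer with $J(x,y_n)\le\sigma$. By (8), $n(X)\lesssim1+\log_+q$. By Lemma A.2, we may normalize $G$ so that $G\ge0$ on $\Omega$ and $G(y_{n(y)})\lesssim\sigma$ for every such $y$. Then

$$G(y)=\Lambda_{xy}(n)+2^nG(y_n)-(2^n-1)G(x)\lesssim\Lambda_{xy}(n)+2^n\sigma.$$

If $n\ge1$, minimality and (5) give $2^n\sigma<2^nJ(x,y_{n-1})\le\Lambda_{xy}(n)$. Hence
$$\mathbb VX\le\mathbb EG(X)\lesssim\sigma+\mathbb E\Lambda_{xX}(n(X)).$$
Since $\sigma\le\mathbb E\Lambda_{xX}(1)$, (7) gives (10).

*Proof of (11).* Let $m=\mathbb EX$ and normalize $G=D[\,\cdot\,\|\,m]$. For $y\in\Omega$ and $\varepsilon\in(0,1]$, set

$$x'=(1-\varepsilon)x+\varepsilon m,\qquad y'=(1-\varepsilon)m+\varepsilon y,\qquad z=(1-\varepsilon)x+\varepsilon y.$$

Since $z+m=x'+y'$, $G(m)=0$ and $G(y')\ge0$,

$$G(z)\ge2G\big(\tfrac{x'+y'}2\big)\ge G(x')-2J(x',y')=(1-\varepsilon)G(x)-J_\varepsilon(x,m)-2J(x',y').$$

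By Lemma A.1, (3) and (4),
$$J(x',y')\lesssim J(x,m)+G(y')\le J(x,m)+\varepsilon G(y).$$
Substituting into $J_\varepsilon(x,y)=(1-\varepsilon)G(x)+\varepsilon G(y)-G(z)$ gives

$$J_\varepsilon(x,y)\lesssim\varepsilon D[y\,\|\,m]+J(x,m).$$

On $\{q\ge2\}$, take $y=X$ and $\varepsilon=1/q$, and multiply by $q$. This yields

$$\mathbb E\Lambda_{xX}(\ell(q))\lesssim\mathbb VX+J(x,m)\,\mathbb E[q\,\mathbf 1_{q\ge2}].$$

Finally, $J(x,m)\lesssim\mathbb EJ(x,X)+\mathbb EJ(X,m)\lesssim\mathbb Eh+\mathbb VX$, and $\mathbb Eq=1$. ∎

For $X=f$, let $q_B=h/\mathbb E_Bh$, with $q_B=0$ where $h=0$. Applying (11) conditionally on the sources outside $B$ gives

$$\mathbb E\Lambda_{xf}(\ell(q_B))\lesssim T_B+\mathbb E[h\,\mathbf 1_{q_B\ge2}]. \tag{12}$$

Where $h=0$ we have $f=x$ and $\Lambda_{xf}\equiv0$, so those outcomes contribute nothing.

**Proof of Theorem 4.1(a).** Let $k=2$, and let $f'$ be an independent copy of $f$. Resample one source at a time and use Lemma A.1 and (3):

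$$\mathbb EJ(f',f)\lesssim\mathbb EJ(f,\mathbb E_1f)+\mathbb EJ(f,\mathbb E_2f)\le T_1+T_2.$$

So for some $x$, the variable $h=J(x,f)$ has $\mathbb Eh\lesssim T_1+T_2$. On $\{h>0\}$, write

$$\frac h{\mathbb Eh}=q_1q_2w,\qquad w=\frac{(\mathbb E_1h)(\mathbb E_2h)}{h\,\mathbb Eh}.$$

The variables $\mathbb E_1h$ and $\mathbb E_2h$ are independent, so $\mathbb E[hw]\le\mathbb Eh$. Moreover,

$$1+\log_+(h/\mathbb Eh)\le3\max\{\ell(q_1),\ \ell(q_2),\ 3+\log_+w\}.$$

By (7), $\Lambda_{xf}(3+\log_+w)\lesssim(1+w)h$. Combining (10), (7) and (12),

$$V\lesssim\mathbb E\Lambda_{xf}(\ell(q_1))+\mathbb E\Lambda_{xf}(\ell(q_2))+\mathbb Eh\lesssim T_1+T_2.$$

For $2k$ sources, apply this bound to two blocks of $k$ sources, and then apply (1) conditionally within each block. This gives $C_{2k}\le C_2C_k$. Since $C_k$ is nondecreasing in $k$, the claim follows. ∎

**Proof of Corollary 4.2.** The conjugate of a Legendre function is Legendre [25, Thm. 26.5]. Since $F$ has bounded domain, $G=F^*$ is defined on all of $\mathbb R^d$ and has bounded gradient.

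Restrict $G$ to a line, and let $c\in(0,\infty)$ be the difference of its two asymptotic slopes. Fix $\varepsilon=2^{-t}$, and take the points $x=-\varepsilon^2R$ and $y=(1-\varepsilon^2)R$ on this line. As $R\to\infty$,

$$\Lambda_{xy}(t)/R\to c\,\varepsilon(1-\varepsilon),\qquad\Lambda_{xy}(2t)/R\to c\,(1-\varepsilon^2).$$

The ratio of the second limit to the first is $2^t+1$, so (H1) fails. ∎

### A.4 Arbitrarily many sources

**Proof of Lemma 5.2.** Scale $h$ so that $\mathbb Eh=1$. Let $M_j=\mathbb E[h\mid Z_1,\dots,Z_j]$ and $r_j=M_j/M_{j-1}$, with $r_j=1$ where $M_{j-1}=0$. At step $j$, write $\mathbb E'$ for expectation given $Z_1,\dots,Z_{j-1}$. Define

$$a_j=\mathbb E'(\sqrt{r_j}-1)^2,\qquad\chi_j=a_j+\ln_+(r_j/4),\qquad\Xi_B=\sum_{j\in B}\chi_j.$$

Then $\mathbb E'r_j=1$ and $\mathbb E'\sqrt{r_j}=1-a_j/2$. For $r\ge0$ we have

$$r\min(r,4)\le2r-1+9(\sqrt r-1)^2,\qquad\sqrt r\,\max(1,r/4)^{1/4}\le\sqrt r+\tfrac14(\sqrt r-1)^2.$$

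Both are immediate for $r\le4$. For $s=\sqrt r\ge2$, the first reads $(7s-4)(s-2)\ge0$, and the second follows from $\sqrt{s/2}\le1+(s-2)/4$. Consequently,

$$\mathbb E'\big[r_j^2e^{-9\chi_j}\big]\le e^{-9a_j}(1+9a_j)\le1,\qquad\mathbb E'\big[\sqrt{r_j}\,e^{\chi_j/4}\big]\le e^{a_j/4}(1-a_j/4)\le1. \tag{13}$$

Set $R=he^{-9\Xi_{[k]}}$. Since $h=\prod_jr_j$, the first bound in (13) gives $\mathbb E[hR]\le1$. On $\{h>0\}$,
$$\ln h=9\Xi_{[k]}+\ln R\le9\Xi_{[k]}+R.$$

Now fix $B$. Let $g=\mathbb E_Bh$ and $N_j=\mathbb E[g\mid Z_1,\dots,Z_j]$. The process

$$\sqrt{M_jN_j}\,\exp\Big(\tfrac14\sum_{i\in B,\ i\le j}\chi_i\Big)$$

is a supermartingale starting at $1$. For $j\notin B$ this is the Cauchy–Schwarz inequality. For $j\in B$, independence gives $N_j=N_{j-1}$, and the second bound in (13) applies. Hence $\mathbb E[\sqrt{hg}\,e^{\Xi_B/4}]\le1$.

Set $R_B=\sqrt{g/h}\,(e^{\Xi_B/4}-1)$ on $\{h>0\}$, and $R_B=0$ elsewhere. Then

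$$\mathbb E[hR_B]\le1-\mathbb E\sqrt{hg}=\tfrac12\mathbb E(\sqrt h-\sqrt g)^2.$$

Finally, on $\{h>0\}$,

$$\Xi_B=4\ln\big(1+\sqrt{h/g}\,R_B\big)\le2\ln_+\frac h{2g}+4\ln(1+\sqrt2R_B)\le2\ln_+\frac h{2g}+6R_B.\qquad∎$$

**Lemma A.4.** *If (H2) holds, then $\Lambda_{xy}(t)/t\le(1+K)\Lambda_{xy}(s)/s$ for $1\le s\le t$. In particular, (H1) holds with constant $2(1+K)$.*

*Proof.* By (5), the numbers $2^{i+1}J(x,y_i)$ for $0\le i<\lfloor s\rfloor$ sum to at most $\Lambda_{xy}(s)$. So one of them is at most $2\Lambda_{xy}(s)/s$. For this $i$ we have $t-i\ge1$, and (5) and (H2) give

$$\Lambda_{xy}(t)=\Lambda_{xy}(i)+2^i\Lambda_{xy_i}(t-i)\le\Lambda_{xy}(s)+Kt\,\Lambda_{xy}(s)/s.\qquad∎$$

Thus Lemmas A.1–A.3 are available under (H2). Let $\rho(x,y)$ be the infimum of $\sum_i\sqrt{J(x_{i-1},x_i)}$ over finite chains from $x$ to $y$. Under (H3), $\rho$ is a metric and $\rho^2\le J\le K^2\rho^2$.

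**Lemma A.5.** *Assume (H2) and (H3). For every finitely valued $X$, there is $x\in\Omega$ with $\mathbb E\rho(x,X)^2\lesssim\operatorname{Var}\rho(x,X)$.*

*Proof.* Let $x_0$ minimize $\mathbb E\rho(\cdot,X)^2$ over the support of $X$, with minimum $\sigma^2$. We may assume $\sigma>0$. The set $S$ of support points within distance $2\sigma$ of $x_0$ has probability at least $\frac34$. We claim that $S$ is a union of $N\lesssim1$ sets of $\rho$-diameter at most $\sigma/2$.

Let $Q$ be the convex hull of $S$, which we may assume is not a point. By Lemma A.2, normalize $G$ so that $0\le G\lesssim\sigma^2$ on $Q$. Work in the affine hull of $Q$, and choose a simplex of largest volume in $Q$. By maximality, all points of $Q$ have barycentric coordinates in $[-1,1]$. Use the Euclidean norm that makes this simplex regular with unit edges. Then $Q$ has diameter $\lesssim1$ and contains a ball of radius $r\gtrsim1$, with some center $c$.

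For $y\in Q$, let $\tilde y=y+\varepsilon(c-y)$. By (8),
$$\rho(y,\tilde y)^2\lesssim\varepsilon^{3/4}J(y,c)\lesssim\varepsilon^{3/4}\sigma^2.$$
Fix $\varepsilon=\varepsilon(K,d)$ so that $\rho(y,\tilde y)\le\sigma/6$.

The ball of radius $\varepsilon r$ about each $\tilde y$ lies in $Q$. By convexity, the gradient of $G$ within the affine hull is therefore $\lesssim\sigma^2$ on the convex set $\{\tilde y:y\in Q\}$. Hence
$$\rho(\tilde y,\tilde z)^2\le J(\tilde y,\tilde z)\lesssim\sigma^2|y-z|.$$
Partition $Q$ into $N\lesssim1$ cells so small that $\rho(\tilde y,\tilde z)\le\sigma/6$ within each cell. This proves the claim.

One of the $N$ sets has probability at least $3/(4N)$. Choose $x$ in it, and let $u=\rho(x,X)$ and $\tau=(\mathbb Eu^2)^{1/2}\ge\sigma$. Then $\mathbb P(u\le\tau/2)\ge3/(4N)$, so

$$\frac{3\tau^2}{16N}\le\mathbb E(u-\tau)^2=2\tau(\tau-\mathbb Eu)\le2\operatorname{Var}u.\qquad∎$$

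**Proof of Theorem 5.1.** The implications (iv) ⇒ (i) ⇒ (ii) are immediate.

*(iii) ⇒ (iv).* Take $x$ from Lemma A.5 for $X=f$, and put $u=\rho(x,f)$ and $h=u^2$. The triangle inequality and (3) give

$$\mathbb E(u-\mathbb E_Bu)^2\le\mathbb E\big(u-\rho(x,\mathbb E_Bf)\big)^2\le\mathbb EJ(f,\mathbb E_Bf)\le\tfrac12T_B.$$

By Lemma A.5 and (6), it follows that

$$\mathbb Eh\lesssim\sum_B\alpha_BT_B. \tag{14}$$

The inequality $\mathbb E(u-\tau)^2\le2\operatorname{Var}u$ from the last proof holds for any $u\ge0$. Applied conditionally, it gives $\mathbb E(\sqrt h-\sqrt{\mathbb E_Bh})^2\le T_B$. Also, $h\lesssim(\sqrt h-\sqrt{\mathbb E_Bh})^2$ on $\{q_B\ge2\}$. So (12) and Lemma 5.2 yield

$$\mathbb E\Lambda_{xf}(\ell(q_B))+\mathbb E[hR_B]\lesssim T_B. \tag{15}$$

Define the random variables

$$t=1+R+\Xi_{[k]},\qquad\lambda=\Lambda_{xf}(t)/t.$$

By (H2), $\lambda\lesssim h$. The quantity $\ell(q_B)$ is either $0$ or at least $1$, so Lemma A.4 and monotonicity give
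$$\lambda\min(\ell(q_B),t)\lesssim\Lambda_{xf}(\ell(q_B)).$$
Since $\Xi_B\le t$, Lemma 5.2 gives $\Xi_B\le2\min(\ell(q_B),t)+6R_B$ on $\{h>0\}$. By (15), therefore,

$$\mathbb E[\lambda\,\Xi_B]\lesssim T_B.$$

Lemma 5.2 also gives $1+\log_+(h/\mathbb Eh)\le13t$. As the $\chi_j$ are nonnegative, $\Xi_{[k]}\le\sum_B\alpha_B\Xi_B$. By (10) and (7),

$$V\lesssim\mathbb E[\lambda t]\lesssim\mathbb E[h(1+R)]+\sum_B\alpha_B\,\mathbb E[\lambda\,\Xi_B]\lesssim\mathbb Eh+\sum_B\alpha_BT_B.$$

Together with (14), this proves (2).

*(ii) ⇒ (H2).* Let $C$ be the constant in (ii). Let $f=y$ if $n$ fair bits all equal $1$, and $f=x$ otherwise. Then $V=2^{-n}\Lambda_{xy}(n)$ and $T_j=2^{1-n}J(x,y)$. So $\Lambda_{xy}(n)\le2Cn\,J(x,y)$, and (H2) holds with constant $4C$. By Lemma A.4, (8) holds with $A$ depending only on $C$.

*(ii) ⇒ (H3).* Let $\Delta(x,y)=\langle\nabla G(y)-\nabla G(x),y-x\rangle$. By (3), $J\le\Delta/4$. We first show that every chain satisfies

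$$J(x_0,x_m)\le7CL^2,\qquad\text{where }L=\sum_{i=1}^m b_i,\quad b_i=\sqrt{\Delta(x_{i-1},x_i)}. \tag{16}$$

We may assume that all $b_i>0$. For large $n$, cut the $i$th segment into $N_i=\lceil b_i\sqrt n/L\rceil$ equal pieces. By telescoping, the values of $\Delta$ on these pieces sum to $b_i^2/N_i$. The refined chain $p_0,\dots,p_N$ thus has $N\le\sqrt n+m$ and

$$\sum_lJ(p_{l-1},p_l)\le\frac{L^2}{4\sqrt n}.$$

Take $n$ fair bits, and let $f=p_l$, where $l$ is $\sum_jZ_j-\lfloor n/2\rfloor$ clipped to $[0,N]$. For large $n$, a sum of $n-1$ fair bits takes each value with probability at most $n^{-1/2}$. Hence $\sum_jT_j\le L^2/4$.

By the central limit theorem, for large $n$ the model equals each of $x_0$ and $x_m$ with probability at least $1/50$. Its law is then a mixture that gives weight $1/25$ to the uniform law on these two points. The law of total variance gives $V\ge J(x_0,x_m)/25$, and (16) follows.

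It remains to join any $x$ and $y$ by a chain whose length $L$ is at most a constant times $\sqrt{J(x,y)}$. Let $\mu$ be the second-derivative measure of $\tau\mapsto G(x+\tau(y-x))$. For integers $s\ge1$,

$$\Delta(y_{s+1},y_s)=2^{-s-1}\mu\big([2^{-s-1},2^{-s}]\big)\le\int_0^{2^{1-s}}\min(\tau,2^{1-s}-\tau)\,d\mu(\tau)=2J(x,y_{s-1}).$$

By (8), the square roots of these terms sum to at most $c(C)\sqrt{J(x,y)}$. Since $\Delta(x,y_s)\to0$, the chain $x,y_s,y_{s-1},\dots,y_1$ reaches the midpoint within the required length when $s$ is large. The same construction works from $y$. Replacing each step of an arbitrary chain in this way and applying (16) proves (H3). ∎

**Proof of Proposition 5.3.** For probability vectors with $\min_cq_c\ge\delta$, we use the standard comparison [6]

$$\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}[p\,\|\,q]\le\big(2+\ln(1/\delta)\big)\|\sqrt p-\sqrt q\|^2.$$

The prediction variance is $\min_z\mathbb E\,\mathrm{KL}[z\,\|\,X]$ [1]. Taking for $z$ an independent copy of $X$ gives
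$$V\le\big(4+2\ln(1/\delta)\big)\,\mathbb E\|\sqrt X-\mathbb E\sqrt X\|^2.$$
The lower comparison gives $T_B\ge\mathbb E\|\sqrt X-\mathbb E_B\sqrt X\|^2$. Applying (6) to each coordinate of $\sqrt X$ proves the upper bound.

For two classes, $G(\theta)=\ln(1+e^\theta)$, and the allowed logits form $[-b,b]$ with $b=\ln\frac{1-\delta}\delta$. Apply (16) to finer and finer partitions of this interval; its proof only uses models with values in the interval. The lengths tend to $\int_{-b}^b\sqrt{G''}\le\pi$. Hence

$$7\pi^2C\ge J(-b,b)=\tfrac12\ln\frac1{4\delta(1-\delta)},$$

which gives the lower bound. ∎

### A.5 Examples

*The table.* Let $G''(x)=x^{p-2}$ on $(0,\infty)$.

- For $p>1$, homogeneity and compactness show that $J(x,y)$ and $D[y\,\|\,x]$ are both comparable to $(x^{p/2}-y^{p/2})^2$. This gives (H2) and (H3).
- For $p=1$, and for the negative entropy on the simplex, tensorization is classical.
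- For $p<1$, the ratio $\Lambda_{x1}(2t)/\Lambda_{x1}(t)$ tends to $2^{t\min(1,1-p)}+1$ as $x\to0$. So (H1) fails.

The $\beta$-divergence has $p=\beta$ for labels. For predictions and $\beta\ne1$, it has $p=\beta/(\beta-1)$, up to scaling and reflection. Kullback–Leibler predictions on the simplex are covered by Cor. 4.2.

*The intermediate case.* Let $G''(x)=\ln(1/x)/x$ on $(0,\frac12)$. Integration shows that $J(x,y)$ is comparable to $(y-x)^2G''(\max(x,y))$. Put $b_i=\Lambda_{xy}(i+1)-\Lambda_{xy}(i)$. By (5), $b_i$ is comparable to $2^{-i}(y-x)^2G''(x)$ if $y<x$, and to

$$(y-x)\,\frac{y_i-x}{y_i}\,\ln\frac1{y_i}\qquad\text{if }y>x.$$

In the second expression, the middle factor decreases in $i$, and $y_{2i+1}\ge y_i^2$. So in both cases $b_{2i}+b_{2i+1}\le c\,b_i$ for an absolute constant $c$, and summing gives (H1). For $y=\frac14$ and $x\to0$, the ratio $\Lambda_{xy}(k)/J(x,y)$ has order $k^2$. The model used to prove (H2) then shows that $C_k$ is at least of order $k$.

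*Condition (H3) does not follow from (H2).* Let $G''=\mu$ be a singular doubling measure on $\mathbb R$, which exists by [5]. Then $J(x,y)$ and $D[y\,\|\,x]$ are both comparable to $|I|\mu(I)$, where $I$ is the interval between $x$ and $y$. So (H2) holds. By singularity, $\sum_I\sqrt{|I|\mu(I)}\to0$ along the dyadic partitions of $[0,1]$, so (H3) fails.
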